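# Short proofs for bi-objective minimization of the max and sum of vectors of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider splitting a workload $n$ into non-negative parts $x_0,\dots,x_{k-1}$ so as to minimize both $\max_i f_i(x_i)$ and $\sum_i g_i(x_i)$. Khaleghzadeh, Manumachu, and Lastovetsky determined the Pareto front for continuous strictly increasing $f_i$ and linear increasing $g_i$. We derive their theorem from one summation by parts. The proof gives a single formula for the whole front, which also covers the degenerate instances where the original statement fails. We then obtain their result for discrete functions from one scalar recurrence, with smaller time and memory bounds.

## 1. Introduction

Problems with one *max* objective and one *sum* objective arise when a workload is shared among heterogeneous processors. Suppose processor $i$ needs time $f_i(x)$ and energy $g_i(x)$ for $x$ units of work. A parallel execution then lasts $\max_i f_i(x_i)$ and consumes $\sum_i g_i(x_i)$.

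Khaleghzadeh, Manumachu, and Lastovetsky [9] solve two such problems. In the first, motivated by matrix multiplication, time is continuous and strictly increasing, and energy is linear. Their Theorem 4.1 states that the algorithm LBOPA returns the Pareto front and that the algorithm PARTITION returns a decision vector for each of its points. The proof goes through the three ways in which PARTITION can terminate, argues optimality by relocating work, and computes the front segment by segment.

We work instead with the prefix sums $x_0+\dots+x_{i-1}$. Up to a constant, the energy is a non-negative combination of them. A deadline forces an obvious lower bound on each prefix sum, and one vector meets all these bounds at once. This gives the entire front without an exchange argument or a division into segments.

In the second problem, motivated by the fast Fourier transform, the functions are arbitrary tables of $m$ points. The solution in [9] is a branch-and-bound algorithm, GBOPA. It uses two pruning rules, the merging of partial Pareto fronts, and an external min-max solver, and its analysis takes three lemmas and three theorems. We replace it with an algorithm that needs none of these devices.

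The contributions of this work are:

- A short proof of a closed formula for the Pareto front of the continuous problem.
- The correctness of the unmodified LBOPA and PARTITION, read off from that formula, with the two non-degeneracy conditions that [9] leaves implicit.
- A short proof that the discrete problem is solvable in time $O(m^3k^3)$ on the domains for which [9] derives $O(m^3k^3\log(mk))$, and in memory $O(nk+mk^2)$ instead of $O(nmk^2)$.

Section 2 reviews earlier work, and section 3 formulates the problem. Sections 4 and 5 treat the continuous and discrete cases. Section 6 concludes, and the Appendix contains the degenerate examples.

## 2. Related work

We cover the works on which our arguments draw and those closest to the problem.

### 2.1. Mathematical Multi-Objective Optimization

Bounding one objective and minimizing the other is the $\epsilon$-constraint method; see Miettinen [12]. Lemma 3.1 below is a standard form of it. Hansen [6] and Bornstein et al. [2] use thresholds in this way for problems with bottleneck and cost objectives.

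For a fixed deadline, the continuous problem is a continuous knapsack problem, which Dantzig [3] solves greedily. Edmonds [5] proves greedy optimality for polymatroids using nested sets weighted by differences of consecutive costs. Our summation by parts is an elementary instance of his idea. The recurrence in section 5 is the allocation recurrence of Bellman [1].

### 2.2. Domain-specific Bi-Objective Optimization

Khaleghzadeh et al. [8] study time and energy for linear and for discrete profiles. The continuous problem of [9] reappears in [10], with applications to dynamic and total energy. Our comparison of proofs refers to the text of [9]. Drozdowski and Shakhlevich [4] study time and cost for divisible loads in linear models.

Pilla [14] minimizes energy alone for arbitrary discrete profiles by the allocation recurrence. Nunes et al. [13] use dynamic programming to optimize time and energy in a prescribed order of priority.

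### 2.3. Summary

The tools we use are classical. Our contribution is to show that they shorten the proofs in [9] and give the continuous front as one formula. Everything needed from them is proved below.

## 3. Formulation of the Bi-objective Optimization Problem

Let $n>0$, $k\ge2$, and $f_i,g_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ for $0\le i<k$. A vector $X=(x_0,\dots,x_{k-1})\in\mathbb R^k_{\ge0}$ is *feasible* if $\sum_i x_i=n$. The problem BOPGVEC of [9] is to minimize, over feasible $X$, the pair

$$T(X)=\max_i f_i(x_i),\qquad E(X)=\sum_i g_i(x_i).$$

A feasible $X$ is *Pareto optimal* if no feasible $Y$ has $T(Y)\le T(X)$ and $E(Y)\le E(X)$ with at least one inequality strict. The *Pareto front* is the set of pairs $(T(X),E(X))$ of such vectors.

For real $t$, put

$$E^*(t)=\min\{E(X): X\text{ feasible},\ T(X)\le t\},\qquad \min\varnothing=\infty .$$

In both settings below the minimum exists, by compactness or by finiteness. Call $t$ a *drop* if $E^*(t)<E^*(s)$ for all $s<t$.

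**Lemma 3.1.** *The Pareto front consists of the points $(t,E^*(t))$ for which $t$ is a drop. At a drop $t$, every $X$ attaining $E^*(t)$ has $T(X)=t$.*

*Proof.* A feasible vector with objective values $(t,e)$ is Pareto optimal exactly when two conditions hold for all feasible $Y$: $T(Y)\le t$ implies $E(Y)\ge e$, and $T(Y)<t$ implies $E(Y)>e$. These say that $e=E^*(t)$ and that $t$ is a drop. At any drop $t$, the value $E^*(t)$ is finite, and an $X$ attaining it satisfies $E^*(T(X))\le E^*(t)$, which forces $T(X)=t$. *End of Proof.*

## 4. Max of Increasing Continuous Functions and Sum of Linear Functions

Let every $f_i$ be continuous and strictly increasing, and let $g_i(x)=b_ix$, indexed so that $b_0\ge\dots\ge b_{k-1}>0$. Put $\tau=\max_i f_i(0)$, a lower bound for $T$. Values of $f_i$ beyond $n$ do not affect the problem, so we may take $f_i$ unbounded. Then $f_i^{-1}(t)$ is defined for all $t\ge\tau$.

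For $t\ge\tau$ and $0\le i\le k$, define the *overflow*

$$u_i(t)=\max\Big\{0,\ n-\sum_{j=i}^{k-1}f_j^{-1}(t)\Big\}.$$

This is the work that processors $i,\dots,k-1$ cannot finish by time $t$. Clearly $u_0\le u_1\le\dots\le u_k=n$. For $i<k$, the continuous function $u_i$ decreases strictly until its first zero $t_i\ge\tau$, and stays zero afterwards. In particular, $t_0\le\dots\le t_{k-1}$.

Our solution is

$$P(t)=b_{k-1}n+\sum_{i=1}^{k-1}(b_{i-1}-b_i)\,u_i(t),\qquad X(t)=\big(u_{i+1}(t)-u_i(t)\big)_{i=0}^{k-1}. \tag{4.1}$$

Every unit of work pays the lowest price, and each overflow pays a surcharge. For example, if $n=6$, $f_0(x)=f_1(x)=f_2(x)=x$, and $(b_0,b_1,b_2)=(3,2,1)$, the front is the graph of $6+\max\{0,6-2t\}+\max\{0,6-t\}$ over $[2,6]$.

**Theorem 4.1.** *Let $r$ be the least index with $b_r=b_{k-1}$. The Pareto front is $\{(t,P(t)):t_0\le t\le t_r\}$, and $X(t)$ attains the point $(t,P(t))$.*

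*Proof.* Let $Y$ be feasible, with prefix sums $h_i=y_0+\dots+y_{i-1}$, so that $h_0=0$ and $h_k=n$. Summation by parts gives

$$E(Y)=\sum_{i=0}^{k-1}b_i(h_{i+1}-h_i)=b_{k-1}n+\sum_{i=1}^{k-1}(b_{i-1}-b_i)\,h_i. \tag{4.2}$$

If $T(Y)\le t$, then $y_j\le f_j^{-1}(t)$ for all $j$, so the non-negative number $h_i=n-\sum_{j\ge i}y_j$ is at least $u_i(t)$. For $i=0$ this gives $t\ge t_0$, and by (4.2) it gives $E(Y)\ge P(t)$.

Conversely, for $t\ge t_0$ the prefix sums of $X(t)$ are exactly the $u_i(t)$. Its $i$-th entry lies in $[0,f_i^{-1}(t)]$, because $z\mapsto\max\{0,z\}$ is non-decreasing and does not increase distances. So $X(t)$ is feasible, $T(X(t))\le t$, and $E(X(t))=P(t)$.

Thus $E^*=\infty$ before $t_0$, and $E^*=P$ from $t_0$ on. All terms of the sum in (4.1) are non-increasing, and the last one with a positive coefficient, if any, has index $r$. Hence $P$ decreases strictly on $[t_0,t_r]$ and is constant afterwards. The drops therefore form the interval $[t_0,t_r]$, and Lemma 3.1 applies. *End of Proof.*

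It remains to recognize (4.1) in the two algorithms of [9], which are as follows.

- **LBOPA** computes, for each $i$, the least value $t_i'$ of $\max_{j\ge i}f_j(x_j)$ over all distributions of $n$ among processors $i,\dots,k-1$. For $0\le i\le k-2$, it returns the curve
$$b_in-\sum_{j>i}(b_i-b_j)f_j^{-1}(t),\qquad t_i'\le t\le t_{i+1}'. \tag{4.3}$$
- **PARTITION**, given $t$, starts from $x_j=f_j^{-1}(t)$. It lowers $x_0,\dots,x_{k-2}$ in turn, emptying each before touching the next, until the entries sum to $n$. It reports failure if this is impossible.

The statement in [9] tacitly uses two conditions:

$$\text{(A)}\quad b_{k-2}>b_{k-1},\qquad\qquad \text{(B)}\quad \sum_{j\ge1}f_j^{-1}(\tau)\le n .$$

Condition (B) is automatic when all $f_j(0)=0$, which the proof in [9] presupposes by inverting $f_j$ at every $t>0$. The statement is false if either condition is omitted (see the Appendix). Theorem 4.1 needs neither.

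**Theorem 4.2** ([9, Theorem 4.1]). *Under (A) and (B), the $k-1$ segments returned by LBOPA form the Pareto front. For each point $(t,e)$ of the front, PARTITION returns a Pareto optimal $X$ with $T(X)=t$ and $E(X)=e$.*

*Proof.* By (A), $r=k-1$. By Theorem 4.1, $t_0'=\min T=t_0$. For $i\ge1$, (B) and continuity give $\sum_{j\ge i}f_j^{-1}(t_i)=n$. These summands distribute $n$ in time $t_i$, and any other distribution among the same processors exceeds one of them. So $t_i'=t_i$.

For $t_i\le t\le t_{i+1}$, we have $u_j(t)=0$ for $j\le i$, and $u_j(t)=n-\sum_{l\ge j}f_l^{-1}(t)$ for $j>i$. Hence

$$X(t)=\Big(0,\dots,0,\ n-\sum_{j>i}f_j^{-1}(t),\ f_{i+1}^{-1}(t),\dots,f_{k-1}^{-1}(t)\Big).$$

The energy of this vector is (4.3). It is also the output of PARTITION, since it sums to $n$ and arises from the starting vector by emptying $x_0,\dots,x_{i-1}$ and lowering $x_i$. Theorem 4.1 now gives both claims. *End of Proof.*

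As in [9], we count an arithmetic operation or an evaluation of $f_j^{-1}$ as one step, and treat the min-max solver as a subroutine.

**Theorem 4.3.** *PARTITION and the evaluation of (4.1) each take $O(k)$ steps. LBOPA takes $k$ calls to the min-max solver and $O(k^2)$ further steps.*

*Proof.* PARTITION makes a constant number of passes over $k$ entries. One backward pass gives all the $u_i(t)$. LBOPA computes $k$ endpoints, each from one solver call and one sum of at most $k$ terms. *End of Proof.*

With a polynomial solver, which [9] takes from [11], this is the polynomiality statement [9, Theorem 4.2].

## 5. Max and Sum of Discrete Functions

### 5.1. Formulation of the Problem

In the problem BOPGVECD of [9], $n$ is a positive integer. The functions $f_i$ and $g_i$ take arbitrary non-negative values on a set $D_i$ of $m$ positive integers, and an idle processor has $f_i(0)=g_i(0)=0$. A vector is feasible if $x_i\in D_i\cup\{0\}$ and $\sum_i x_i=n$. The task is to list the Pareto front, with one decision vector for each point.

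### 5.2. Formal Description of SWEEP

Fix $t$. Put $V_k(0)=0$ and $V_k(w)=\infty$ for $w>0$. For $i=k-1,\dots,0$ and $0\le w\le n$, put

$$V_i(w)=\min\{\,g_i(x)+V_{i+1}(w-x):\ x\in D_i\cup\{0\},\ x\le w,\ f_i(x)\le t\,\}. \tag{5.1}$$

**Algorithm 5.1 (SWEEP).** Set $e=\infty$. For each value $t$ in $L=\{f_i(x):0\le i<k,\ x\in D_i\}$, in increasing order:

1. Fill the table (5.1).
2. If $V_0(n)<e$, set $e=V_0(n)$, obtain $X$ by following minimizers in (5.1) from $V_0(n)$, and output $(t,e,X)$.

### 5.3. Correctness Proof of SWEEP

**Theorem 5.1.** *For arbitrary domains and functions, SWEEP outputs exactly the Pareto front, with a Pareto optimal vector for each point.*

*Proof.* By downward induction on $i$, the entry $V_i(w)$ is the least energy with which processors $i,\dots,k-1$ complete $w$ units by time $t$, since (5.1) tries every admissible $x_i$. Thus $V_0(n)=E^*(t)$, and following minimizers gives a vector attaining it.

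Since $n>0$, the objective $T$ takes values only in $L$. So $E^*$ starts at $\infty$ and decreases only upon reaching a point of $L$. The test in step 2 therefore selects exactly the drops, and Lemma 3.1 applies. *End of Proof.*

### 5.4. Complexity Proof of SWEEP

**Theorem 5.2.** *SWEEP takes $O(nm^2k^2)$ time and $O(nk+mk^2)$ memory. If every $D_i$ equals $\{\Delta,2\Delta,\dots,m\Delta\}$, the problem is solved in $O(m^3k^3)$ time.*

*Proof.* There are at most $mk$ rounds. Each fills $O(nk)$ entries at cost $O(m)$ per entry, and the total dominates the cost of sorting $L$. The table is reused, and the output has at most $mk$ vectors of length $k$.

For the stated domains, the front is empty unless $\Delta$ divides $n$ and $n\le mk\Delta$. Dividing all sizes by $\Delta$ then gives $n\le mk$. *End of Proof.*

The time bound in [9] is derived for these equally spaced domains, with a remark that no generality is lost. The Appendix shows that polynomial time for arbitrary domains would imply P = NP.

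## 6. Conclusion

Both results of [9] follow from computing the least energy under a deadline. In the continuous problem, all prefix sums can be minimized simultaneously, and summation by parts gives the front (4.1). This proves LBOPA and PARTITION correct and also settles the degenerate instances. In the discrete problem, one scalar recurrence replaces GBOPA and improves its time and memory bounds.

## 7. Appendix

### 7.1. Condition (A) Cannot Be Omitted

Take $k=2$, $n=2$, $f_0(x)=f_1(x)=x$, and $b_0=b_1=1$. Every feasible vector has energy $2$, so the front is the single point $(1,2)$. LBOPA returns the whole segment $[1,2]\times\{2\}$.

More generally, if all $f_j(0)=0$, then $t_{k-2}<t_{k-1}$. By Theorem 4.1, LBOPA is then correct only if (A) holds.

### 7.2. Condition (B) Cannot Be Omitted

Take $k=2$, $n=1$, $f_0(x)=x+2$, $f_1(x)=x$, $b_0=2$, and $b_1=1$. Then $(T,E)=(2+x_0,\,1+x_0)$, so the front is the single point $(2,1)$. The first endpoint computed by LBOPA is the unattainable point $(2,0)$, and PARTITION fails at $t=2$.

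### 7.3. Arbitrary Discrete Domains

Take $m=1$, $D_i=\{a_i\}$, and $f_i(a_i)=g_i(a_i)=1$. The front is non-empty exactly when some of the $a_i$ sum to $n$. Deciding this for integers written in binary is the NP-complete subset sum problem [7]. Unless P = NP, polynomial time therefore requires a restriction on the domains.
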